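# Normal mixtures with a minimum cluster size: a sharp condition for universal and robust density estimation

Claude

*Autonomous unpublished manuscript*

**Summary.** We study likelihood estimation over finite normal mixtures on $\mathbb R^d$, leaving free the means, the covariance matrices and the number of components. The only requirement is that every component receive total membership at least $m_n$ in the form of the likelihood on which the EM algorithm acts. We prove that the global maximizer is $L^1$-consistent for every density if and only if $m_n/n\to0$ and, in addition, $m_n\to\infty$ when $d=1$ or $m_n/\log n\to\infty$ when $d\ge2$. If this second condition fails, the estimator is consistent for no density, not even a normal one. If both hold, consistency survives the replacement of $o(n)$ observations by arbitrary points, provided that the data remain in general position. No trimming is involved. For bounded densities with finite variance and $m_n\ge\log n$ we also obtain an error bound, which covers restrictions on the posterior probabilities as well.

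*Keywords:* Multivariate normal mixtures, impartial restrictions, nonparametric maximum likelihood, universal consistency, spurious clusters, qualitative robustness.

## 1. Introduction

Normal mixtures serve both to describe populations made of several groups and to approximate densities of unknown form. The second use rests on the fact that the densities

$$f_\theta:=\sum_{j=1}^k\pi_jg_j,\qquad k\ge1, \tag{1}$$

where $g_j$ is normal with mean $\mu_j$ and covariance matrix $\Sigma_j$, approximate every density on $\mathbb R^d$ in $L^1$. Maximum likelihood (ML) cannot exploit this directly because, as Kiefer and Wolfowitz [17] observed, the likelihood is unbounded.

For fixed $k$, consistency is recovered by constraining the scales (Hathaway [14], García-Escudero et al. [9]) or by penalizing them (Chen and Tan [3]). For growing $k$, the sieves of Geman and Hwang [10], Genovese and Wasserman [11] and Ghosal and van der Vaart [12] confine the scales to prescribed ranges, and their analysis requires conditions on the true density. Among recent results, Han, Shen and Wu [13] treat the nonparametric ML estimator for location mixtures, where the scale is known. In the Bayesian setting, [20] obtains consistency of location mixtures at densities that have a logarithmic moment and lie in the Kullback–Leibler support of the prior.

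Cuesta-Albertos, Matrán and Mayo-Iscar [4] proposed a remedy of another kind. Their *impartial restrictions* ask only that each component account, through its posterior probabilities, for a given share of the data. They use them for a known $k$, a fixed share and a correctly specified model, and obtain robustness by censoring the data outside a trimmed region.

Such a restriction is affine invariant, limits the number of components, and formalizes the common practice of rejecting very small clusters. We ask whether it suffices by itself to make ML work on the whole family (1), and how many observations each component then needs.

We give the exact answer when the restriction is imposed on the memberships. The minimum size must be $o(n)$, and it must tend to infinity on the line and grow faster than $\log n$ in higher dimensions. The estimator is then strongly consistent at every density, with no condition on tails, smoothness or entropy, and it resists $o(n)$ outliers. Below the threshold it is inconsistent at every density. To our knowledge, no ML estimator over (1) was previously known to be universally consistent.

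The all-or-nothing form of the result parallels Devroye's theorem [5] for kernel estimates. Lugosi and Nobel [18] proved universal consistency of data-driven histograms by counting partitions. Our Lemma 6.1 is a count of that kind, but it covers only bounded functions of the fitted density. For an arbitrary true density, the log-likelihood may be dominated by a few remote or highly concentrated observations. The main work is to show that these cannot distort the rest of the fit.

Section 2 defines the procedure and Section 3 illustrates the restrictions. The results are stated in Section 4 and discussed in Section 5. Their proofs are in the Appendix.

## 2. Notation and description of the procedure

Let $X_1,X_2,\dots$ be independent, with law $P$ and density $f$ on $\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean norm, $|A|$ for Lebesgue measure, $\mathrm{KL}$ for the Kullback–Leibler divergence, and $H^2(f,g):=\int(\sqrt f-\sqrt g)^2$.

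Data sets $x_1,\dots,x_n$ are always in *general position*: no hyperplane contains $d+1$ of the points. A random sample has this property a.s. The empirical measure of the data is $P_n$. The minimum size $m=m_n$ is an integer with $d+1\le m\le n$.

### 2.1. Restrictions on the posterior probabilities

Put $P_\theta(j/x):=\pi_jg_j(x)/f_\theta(x)$. Without censoring and with $k$ free, the restrictions of [4] read

$$\sum_{i=1}^nP_\theta(j/x_i)\ge m,\qquad j=1,\dots,k. \tag{2}$$

We denote by $\tilde f_n$ any mixture that satisfies (2) and whose log-likelihood is within 1 of the supremum under (2).

### 2.2. Restrictions on the memberships

An *allocation* is an $n\times k$ matrix $W=(w_{ij})$ with nonnegative entries and unit row sums. Its columns $w^j$ are the *clusters*, with sizes $N_j=|w^j|:=\sum_iw_{ij}$. The allocation is *admissible* if $N_j\ge m$ for all $j$. Following Hathaway [15], consider

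$$L(\theta,W):=\sum_{i,j}w_{ij}\log\frac{\pi_jg_j(x_i)}{w_{ij}}=\sum_i\log f_\theta(x_i)-\sum_i\mathrm{KL}\big(w_{i\cdot},P_\theta(\cdot/x_i)\big), \tag{3}$$

where terms with $w_{ij}=0$ are omitted. Unrestricted maximization in $W$ returns the log-likelihood.

**The estimator $\hat f_n$ is the mixture $f_\theta$ given by a maximizer of $L(\theta,W)$ over all $k$, all $\theta$ and all admissible $W$.** Any measurable choice of maximizer is allowed. If $\theta$ satisfies (2), its posterior probabilities form an admissible allocation, at which $L$ is the log-likelihood. Other values of $\theta$ pay the divergence in (3).

For a given admissible $W$, the best $\theta$ has $\pi_j=N_j/n$, and $\mu_j,\Sigma_j$ are the mean and covariance matrix of the data weighted by $w^j$. Call the resulting density $f_W$. The value of $L$ is then $\Phi(W):=\sum_j\psi(w^j)$, where

$$\psi(w):=|w|\log\frac{|w|}n-\frac{|w|}2\log\det(2\pi e\,\Sigma_w)-\sum_iw_i\log w_i. \tag{4}$$

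Every cluster charges at least $d+1$ points, so its covariance matrix $\Sigma_w$ is nonsingular. Moreover $k\le n/m$, and for each $k$ the admissible allocations form a compact set. Hence the maximum $V:=\max\Phi$ is finite and attained. The set of maximizers is affine equivariant.

Alternating maximization of (3) keeps the usual M-step, and its E-step is a concave problem with linear constraints. This is an instance of the posterior regularization of Ganchev et al. [8]. Size constraints for hard partitions appear in Bradley, Bennett and Demiriz [2] and in Gallegos and Ritter [7].

## 3. The restrictions in action

The following example explains why we restrict the memberships. In the absence of censoring, a single outlier destroys $\tilde f_n$.

**Example 3.1.** Let $d=1$, fix $n$, $m$ and $x_1,\dots,x_{n-1}$, and let $x_n=R\to\infty$. One normal component attains log-likelihood $-n\log R+O(1)$.

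Suppose that, along a subsequence, some weighted component of $\tilde f_n$ converges to a positive multiple of a normal density. Then $\tilde f_n(x_i)$ is bounded below for $i<n$. Let $j$ be the component most likely to have produced $x_n$. By (2), $\pi_jg_j(x_i)$ is bounded below for some $i<n$, so its mean and its variance $\sigma_j^2$ are bounded.

Evaluate (3) at the posterior probabilities. Component $j$ contributes at most $n\log^+(1/\sigma_j)+n-(R-O(1))^2/(2n\sigma_j^2)$, and by (4) the other contributions are bounded above. The log-likelihood is therefore at most $-cR^2$ for some $c>0$, a contradiction.

By fact (F5) in the Appendix, $\tilde f_n\to0$ in measure on bounded sets. Thus $\|\tilde f_n-f\|_1\to2$ for every density $f$. •

The role of the dimension can be seen heuristically. On the line, a normal component can favor only a run of consecutive observations, and there are $e^{o(n)}$ ways to select $o(n)$ runs. In the plane, a thin component can point in polynomially many essentially different directions. Some of them meet an accidental excess of observations, worth a multiple of $\log n$ in log-likelihood. With $n/m$ components the total gain is of order $n\log n/m$, which is negligible only if $m/\log n\to\infty$.

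## 4. Theoretical framework

Put $\kappa_n:=1$ if $d=1$ and $\kappa_n:=\log n$ if $d\ge2$. The relevant condition is

$$m_n/n\to0\quad\text{and}\quad m_n/\kappa_n\to\infty. \tag{5}$$

### 4.1. Asymptotics

**Theorem 4.1 (Universal consistency).**

*(a) If (5) holds, then $\|\hat f_n-f\|_1\to0$ a.s. for every density $f$ on $\mathbb R^d$.*

*(b) If $m_n/\kappa_n\not\to\infty$, there is no density $f$ for which $\|\hat f_n-f\|_1\to0$ in probability.*

*(c) If $m_n/n\not\to0$, convergence in probability fails for the uniform density on a cube.*

Under mild assumptions on $f$, the cost of small clusters can be quantified.

**Theorem 4.2 (Error bound).** *Let $f$ be bounded with finite second moment, and let $m_n\ge\log n$. There is a constant $C$, depending only on $d$, such that with probability tending to one all $\theta$ and all admissible $W$ satisfy*

$$H^2(f_\theta,f)\le\frac3n\Big(\sum_i\log f(X_i)-L(\theta,W)\Big)+C\,\frac{\log n}{m_n}.$$

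**Corollary 4.3.** *(a) If $f$ is bounded with finite second moment, $m_n/n\to0$ and $m_n/\log n\to\infty$, then $\|\tilde f_n-f\|_1\to0$ in probability.*

*(b) If $f$ is a normal mixture whose weights all exceed $u>0$, and $m_n=\lceil un\rceil$, then $H^2(\hat f_n,f)$ and $H^2(\tilde f_n,f)$ are $O_P(\log n/n)$.*

Part (b) requires no knowledge of the number of components.

### 4.2. Robustness

The next theorem contains Theorem 4.1(a). The outliers may depend on the sample, may be arbitrarily remote, and may form arbitrarily tight groups. The maximization may also be inexact.

**Theorem 4.4 (Qualitative robustness).** *Assume (5) and let $f$ be any density. With probability one, the following holds for every sequence of data sets in general position obtained by replacing $o(n)$ of the points $X_1,\dots,X_n$. If $W_n$ is admissible and $L(\theta_n,W_n)\ge V-o(n)$ for these data, then $\|f_{\theta_n}-f\|_1\to0$.*

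Equivalently, take the worst error over all replacements of at most $\varepsilon n$ points and all fits within $\varepsilon n$ of the maximum. Its upper limit in $n$ tends a.s. to zero as $\varepsilon\to0$.

## 5. Discussion

A lower bound on cluster size is usually regarded as a safeguard against singularities. By Theorem 4.1, it is all the regularization that likelihood needs in order to estimate an arbitrary density by normal mixtures. The same theorem shows that, when $k$ is left to the unpenalized criterion, no fixed number of observations per component is enough. In two or more dimensions, no fixed multiple of $\log n$ is enough either.

Hennig [16] showed that, with variances bounded below, extra components can protect a fit by absorbing outliers. Here an isolated outlier cannot have a component of its own. The protection arises because it is cheaper to pool remote observations than to let each of them spoil a different cluster.

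The results have some limits. They concern the density rather than its decomposition into groups. They apply to global and nearly global maximizers, which EM need not find. The tolerated proportion of outliers may depend on $f$, so we claim no breakdown point that is uniform in $f$. The necessity of the threshold is proved for $\hat f_n$ only.

## 6. Appendix

### 6.1. Preliminary facts

A *bump* is a positive multiple of a normal density, and $\mathcal Q_k$ is the set of sums of at most $k$ bumps. Put

$$\ell(q,w):=\sum_iw_i\log\frac{q(x_i)}{w_i},\qquad\lambda:=\log\frac nm,\qquad\omega(s):=\sup_{|A|\le s}P(A).$$

Note that $\omega(s)\to0$ as $s\to0$. Let $\gamma_l$ be the $N(0,e^{2l}\mathrm{Id})$ density. For an admissible $W$, let $q_j=\pi_jg_j$ be the bumps of $f_W$, so that $\psi(w^j)=\ell(q_j,w^j)$. Define

$$h_j:=\sup q_j,\qquad S_j:=\Sigma_j+\mu_j\mu_j^T,\qquad c_j:=\tfrac12\log\det(\mathrm{Id}+S_j).$$

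**(F1)** The function $\psi$ is homogeneous of degree one. Splitting $w^j$ into $\lfloor N_j/m\rfloor$ equal clusters changes neither $\Phi$ nor $f_W$. We therefore always assume $m\le N_j<2m$.

**(F2)** For an admissible $W'$ and arbitrary bumps $q'_j$, normalizing the bumps and using $\log z\le z-1$ gives

$$\Phi(W')\ge\sum_j\ell(q_j',w'^j)+n-n\sum_j\int q_j'.$$

Also, $\ell(q+q',w+w')\ge\ell(q,w)+\ell(q',w')$ by the log-sum inequality.

**(F3)** With $z=\mu_j^T(\mathrm{Id}+\Sigma_j)^{-1}\mu_j$ we have $e^{2c_j}=(1+z)\det(\mathrm{Id}+\Sigma_j)$. Hence

$$\int g_j(x)e^{-\|x\|^2/2}dx=\det(\mathrm{Id}+\Sigma_j)^{-1/2}e^{-z/2}\le e^{-c_j}.$$

Moreover $\operatorname{tr}S_j\le e^{2c_j}$. The function $\log(h_j/q_j)$ has mean $d/2$ both under $g_j$ and under $w^j/N_j$. So the ellipsoid $\mathcal E_j:=\{q_j\ge e^{-d}h_j\}$ has mass at least $1/2$ under both, and $|\mathcal E_j|\le e^d\pi_j/h_j$.

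**(F4)** Fix $C_0$. Consider the bumps $q$ with integral in $[1/n,1]$, $\|\mu\|\le n^{C_0}$ and eigenvalues in $[n^{-C_0},n^{C_0}]$. There is a net of at most $n^C$ bumps such that each such $q$ is dominated by some $q'$ in the net, with $\int q'\le(1+1/n)\int q$ and $\sup q'\le2\sup q$.

Indeed, if $(1+\varepsilon)\Sigma\preceq\Sigma'\preceq(1+2\varepsilon)\Sigma$ and $\|\Sigma^{-1/2}(\mu-\mu')\|\le\varepsilon$, the corresponding normal densities satisfy $g\le(1+2\varepsilon)^{d/2}e^{\varepsilon/2}g'$. Take $\varepsilon=n^{-2}$ and a polynomially fine grid of parameters.

**(F5)** A sequence of bumps with integrals at most 1 has a subsequence that either converges to a bump or tends to zero in measure on bounded sets. If the smallest eigenvalue tends to zero, the mass concentrates in slabs of vanishing width. If it is bounded below, the bumps tend to zero locally uniformly unless all their parameters have a nondegenerate limit point.

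**Lemma 6.1.** *Assume (5). Let $F:\mathbb R^d\times[0,M]\to\mathbb R$ be bounded and measurable, with $\{F(x,\cdot)\}_x$ uniformly equicontinuous. Then, for the random sample,*

$$\sup_{q\in\mathcal Q_{n/m}}\big|(P_n-P)F(\cdot,q\wedge M)\big|\to0\quad a.s.$$

PROOF.- Put $k=n/m$. We show that, for every $\varepsilon>0$ and uniformly in the points, the vectors $(q(x_i)\wedge M)_i$ can be covered by $e^{o(n)}$ balls of radius $2\varepsilon$ in the maximum norm. Symmetrization and the maximal inequality for finite classes then show that the expected supremum tends to zero. The bounded differences inequality and the Borel–Cantelli lemma give a.s. convergence (see [6] for these tools).

If $d=1$, then $q\wedge M=(\sum_j(q_j\wedge M))\wedge M$ has total variation at most $2Mk$. Run through the ordered points, recording a new value whenever it differs from the last recorded one by more than $\varepsilon$. Round the records to multiples of $\varepsilon$. The number of outcomes is at most $\sum_{r\le2Mk/\varepsilon}\binom nr(M/\varepsilon+1)^{r+1}$, which is $e^{o(n)}$ because $k=o(n)$.

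If $d\ge2$, compare the values $q_j(x_i)$ with the multiples of $\varepsilon/k$ in $(0,M]$. The outcomes are the signs of at most $nkM/\varepsilon$ affine functions of the coefficients of the quadratic polynomial $\log q_j$. There are $n^{O(1)}$ sign patterns, and each determines all the $q_j(x_i)\wedge M$ within $\varepsilon/k$. This gives $n^{O(k)}=e^{o(n)}$ balls. •

### 6.2. Replacing most of a fit

Both directions of Theorem 4.1 rest on one deterministic lemma. It dissolves most of the clusters and reallocates their points to a fixed mixture $g$, and possibly to some further small clusters.

A *system of pockets* is a family of vectors $v^A\in[0,1/2]^n$ with disjoint supports and $|v^A|=m$, together with normal densities $g_A$. Its *profit* with respect to $g$ is

$$\sum_A\sum_iv^A_i\Big(\log\frac{m\,g_A(x_i)}{n\,v_i^A\,g(x_i)}-v_i^A\Big).$$

The empty system has profit zero.

**Lemma 6.2.** *Let $m/n\to0$, $0<\delta\le1/24$ and $K\ge1$. There is $\eta_0=\eta_0(\delta,K,d)\in(0,\delta/4]$ with the following property. Fix $0<\eta\le\eta_0$, $R>0$ and a finite sum of bumps $g$ with $\int g\le1+\delta$. Let $n$ be large enough, independently of the data, and let $W$ be admissible with $\Phi(W)\ge V-\delta n$. Suppose that a set $I$ of observations, a set $J$ of clusters and a number $\Pi\ge0$ satisfy:*

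*(a) $I$ omits at most $\eta n$ observations, and $\|x_i\|\le R$ for $i\in I$.*

*(b) $\sum_{j\in J}N_j\ge(1-\delta)n$, and every $j\in J$ has $h_j\le K$, $c_j\le(4d+6)\lambda$ and $\sum_{i\notin I}w_{ij}\le\eta N_j$.*

*(c) Every set of at most $11\delta n$ observations is avoided by some system of pockets with profit at least $\Pi$.*

*Then, with $r_{ij}:=q_j(x_i)/(w_{ij}g(x_i))$,*

$$\sum_{j\in J}\sum_{i\in I}w_{ij}\log r_{ij}\ \ge\ \Pi-40\delta n-6d\eta\sum_{j\in J}N_jc_j. \tag{6}$$

PROOF.- We keep a few randomly chosen clusters to serve the observations outside $I$, in the spirit of Maurey's sampling argument [19]. Choose uniformly a subset $J'\subset J$ with $\lceil\delta\,\#J\rceil$ elements. Since $\#J\to\infty$, the inclusion probability $t$ lies in $[\delta,2\delta]$, and $\sum_{J'}N_j\le4\delta n$. Put $D:=J\setminus J'$ and $\nu_i:=\sum_{j\in D}w_{ij}$, so that $|\nu|\ge(1-5\delta)n$. Let

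$$\tau:=\sum_{l=1}^{l_n}2^{-l}\gamma_l,\qquad l_n:=\lceil(4d+6)\lambda+\log(1/\eta)\rceil,\qquad G:=\delta\tau+\sum_{j\in J'}q_j.$$

Then $\tau\le1$ and $\int G\le5\delta$.

*The new allocation.* We retain the clusters outside $D$, with their bumps, and distribute $\nu$ in three parts.

1. For $i\notin I$, divide $\nu_i$ among the bumps of $G$ in proportion to their values at $x_i$. This contributes $\nu_i\log(G(x_i)/\nu_i)\ge\nu_i\log G(x_i)$. The weight given to $q_j$, $j\in J'$, is pooled with $w^j$ by (F2).

2. At most $11\delta n$ observations have $i\notin I$ or $\nu_i<1/2$. Take pockets that avoid them, as in (c), with bumps $(m/n)g_A$, and put $v:=\sum_Av^A$. They contribute at least $\Pi+\sum_iv_i\log g(x_i)+\sum_iv_i^2$.

3. For $i\in I$ there remains $u_i:=\nu_i-v_i\ge0$, and $\sum_Iu_i\ge n/4$. Let $b=O(\lambda)$ be the number of bumps in $g$ and $\delta\tau$ together, and let $\alpha:=4bm/n$. Divide $(1-\alpha)u_i$ according to the posterior probabilities of $g$, and divide $\alpha u_i$ equally among the $b$ bumps.

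Each of the $b$ bumps receives weight at least $m$, so the new allocation $W'$ is admissible. On $\{\|x\|\le R\}$ their logarithms are $O(\lambda)$, and $\alpha\lambda\to0$. By concavity, observation $i$ contributes to part 3 at least $u_i(\log g(x_i)-o(1))-u_i\log u_i$. Here

$$-u_i\log u_i\ge u_i(1-u_i)\ge u_iv_i\ge v_i-v_i^2-(1-\nu_i).$$

The bumps used have total integral at most $(1-|\nu|/n)+5\delta+|v|/n+(1+\delta)$. Thus (F2) gives

$$\Phi(W')\ge\sum_{j\notin D}\psi(w^j)+\sum_{i\in I}\nu_i\log g(x_i)+\sum_{i\notin I}\nu_i\log G(x_i)+\Pi-17\delta n.$$

Since $\Phi(W')\le\Phi(W)+\delta n$, every choice of $J'$ satisfies

$$\sum_{j\in D}\sum_{i\in I}w_{ij}\log r_{ij}+\sum_{i\notin I}\sum_{j\in D}w_{ij}\log\frac{q_j(x_i)}{w_{ij}G(x_i)}\ge\Pi-18\delta n. \tag{7}$$

*The observations outside $I$.* Put $y_i:=\sum_Jq_j(x_i)$, $Y_i:=\sum_{J'}q_j(x_i)$ and $\bar\nu_i:=\sum_Jw_{ij}$. We have $G(x_i)\ge\delta\tau(x_i)(1+Y_i)$. By the log-sum inequality, the $i$-th term of the second sum in (7) is at most

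$$\nu_i\log\frac{y_i}{\nu_iG(x_i)}\le1+\log\frac1\delta+\frac{y_i}{1+Y_i}+\bar\nu_i\log\frac1{\tau(x_i)}.$$

Over the choice of $J'$, the variable $Y_i$ has mean $ty_i$ and variance at most $tKy_i$. Chebyshev's inequality gives $\Pr(Y_i<ty_i/2)\le4K/(ty_i)$, whence $E[y_i/(1+Y_i)]\le6K/\delta$.

For each $1\le l\le l_n$ we have $\log(1/\tau(x))\le(2d+1)l+e^{-2l}\|x\|^2$. For cluster $j$ take $l=\lceil c_j+\log(1/\eta)\rceil$. By (b) and (F3),

$$\sum_{i\notin I}w_{ij}\log\frac1{\tau(x_i)}\le(2d+1)\eta N_j\Big(c_j+\log\frac1\eta+1\Big)+\eta^2N_j.$$

So, for small $\eta_0$, the second sum in (7) has expectation at most $\delta n+3d\eta\sum_JN_jc_j$. The first sum has expectation $1-t$ times the left side of (6). Since $1/2\le1-t\le1$, (6) follows. •

### 6.3. Proof of Theorems 4.4 and 4.1(a)

The logarithm of a ratio of normal densities is quadratic, and each component of $f_W$ has the first two moments of its cluster. Hence $(\Phi(W)-L(\theta,W))/n$ is the divergence between the joint laws of label and observation under the two mixtures. In particular,

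$$\Phi(W)-L(\theta,W)\ge n\,\mathrm{KL}(f_W,f_\theta)\ge nH^2(f_W,f_\theta). \tag{8}$$

It therefore suffices to prove $H(f_W,f)\to0$ when $W=W_n$ satisfies $\Phi(W)\ge V-o(n)$.

Fix a rational $\delta\in(0,1/24]$. We will use Lemma 6.1 for countably many functions, all determined by $f$ and $\delta$. Its conclusion is unaffected by replacing $o(n)$ points, so a single event of probability one serves for all the modified data sets.

If $\int q\le1$, then $|\{q>M\}|\le1/M$. Lemma 6.1 thus gives, for integers $M\ge1$,

$$\limsup_n\ \sup\Big\{P_n(q>2M):q\in\mathcal Q_{n/m},\ \int q\le1\Big\}\le\omega(1/M). \tag{9}$$

*Step 1: most clusters are low, and the wider they are the lower they are.* Put $q^*_j(x):=e^{c_j-\|x\|^2/2}q_j(x)$ and $q^*:=\sum_jq_j^*$. By (F3), inequality (9) applies to $q^*$. Give the pair $(i,j)$ probability $w_{ij}/n$, and write

$$\frac{e^{c_j}h_j}{w_{ij}\gamma_0(x_i)}=\frac{e^{\|x_i\|^2/2}}{\gamma_0(x_i)}\cdot q^*(x_i)\cdot\frac{q_j^*(x_i)}{w_{ij}q^*(x_i)}\cdot\frac{h_j}{q_j(x_i)}.$$

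The first factor is asymptotically tight by the law of large numbers, and the second by (9). The third has mean at most 1, and the logarithm of the fourth is nonnegative with mean $d/2$. Hence there is $K=K(f,\delta)\ge1$ such that, eventually, the pairs satisfying

$$e^{c_j}h_j\le Kw_{ij}\gamma_0(x_i) \tag{10}$$

have probability at least $1-\delta/8$.

Discard the clusters with less than half their weight on such pairs. Their total size is at most $\delta n/4$, and the others satisfy $h_j\le Ke^{-c_j}$.

*Step 2: few clusters are extremely wide.* Choose $R_0$ with $2(d+1)P(\|X\|>R_0)<\delta/4$. Discard the clusters that put weight more than $m/(d+1)$ outside the ball $\{\|x\|\le R_0\}$. Eventually their total size is at most $\delta n/4$.

Consider $d+1$ of the remaining clusters, each with $c_j>(4d+6)\lambda$. Since $-\sum_iw_{ij}\log w_{ij}\le N_j\lambda$, they satisfy

$$\psi(w^j)\le N_j(\log K-c_j+\lambda).$$

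Split their sum into two clusters. The first, $w'$, has size $m$ and contains all the weight outside the ball. The second, $w''$, has size at least $m$ and lies in the ball. Then $\Sigma_{w'}\preceq2\sum_jS_j$ and $\Sigma_{w''}\preceq R_0^2\,\mathrm{Id}$.

Decompose each $S_j$ spectrally and expand $\det\sum_jS_j$ by the Cauchy–Binet formula. By Hadamard's inequality, each term is at most a product of $d$ eigenvalues. These come from at most $d$ of the $d+1$ matrices, so

$$\tfrac12\log\det\sum_jS_j\le\sum_jc_j-\min_jc_j+O(1).$$

The last term of (4) is nonnegative. Hence, for large $n$, the exchange increases $\Phi$ by at least

$$\sum_jN_jc_j-m\Big(\sum_jc_j-\min_jc_j\Big)-2(d+1)m\,(2\lambda+O(1))\ge m\lambda.$$

Exchanges on disjoint groups can be made simultaneously, and $\Phi(W)\ge V-o(n)$. So the remaining clusters with $c_j>(4d+6)\lambda$ have total size $o(n)$. Discard them too.

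*Step 3: comparison with a fixed mixture.* Choose $\eta\le\eta_0$ with $24d\eta\le\delta$ and $6d\eta\log(K/\delta)\le\delta$. For any density $g_0$,

$$P\big(f>(1+\delta)g_0\big)\le(1+1/\delta)\|f-g_0\|_1.$$

We can therefore choose a finite normal mixture $g_0$ and a bounded set $E$ with $P(E)>1-\eta^2/2$ on which $f\le(1+\delta)g_0$. Put $g:=g_0+\delta\gamma_0$, choose $M$ with $\omega(1/M)<\eta^2/2$, and let

$$I:=\{i:x_i\in E,\ f_W(x_i)\le2M\}.$$

By (9), $I$ eventually omits at most $\eta^2n$ observations. Discard the clusters with more than a fraction $\eta$ of their weight outside $I$. Their total size is at most $\eta n$.

The set $J$ of surviving clusters satisfies the hypotheses of Lemma 6.2 with $\Pi=0$. Each $j\in J$ has at least a quarter of its weight on pairs with $i\in I$ that satisfy (10). On these pairs $r_{ij}\le(K/\delta)e^{-c_j}$. Writing $\log^-r:=\max(0,-\log r)$, we obtain

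$$N_jc_j\le N_j\log(K/\delta)+4\sum_{i\in I}w_{ij}\log^-r_{ij}.$$

Substitution in (6) gives

$$\sum_{j\in J}\sum_{i\in I}w_{ij}\big(\log r_{ij}+\delta\log^-r_{ij}\big)\ge-41\delta n.$$

Now $\log r+\delta\log^-r\le2\sqrt r-2+2\delta$, and the weights in the sum total at least $(1-2\delta)n$. With the Cauchy–Schwarz inequality, this yields

$$1-24\delta\le\frac1n\sum_{j\in J}\sum_{i\in I}w_{ij}\sqrt{r_{ij}}\le P_n\Big[1_E\sqrt{(f_W\wedge2M)/g}\Big].$$

By Lemma 6.1 and the choice of $E$, the right side is at most $\sqrt{1+\delta}\int\sqrt{ff_W}+o(1)$. As $\delta$ is arbitrary, $\int\sqrt{ff_W}\to1$. •

### 6.4. Proof of Theorem 4.1(b) and (c)

Put $\Lambda:=\kappa_n/m$. Under the hypothesis of (b), we work along a subsequence on which $\Lambda\to\Lambda_\infty\in(0,\infty]$. In particular, $m=O(\log n)$.

**Lemma 6.3.** *For every density $f$ there is $c_*>0$ with the following property. Let $g$ be a finite normal mixture with $\|g-f\|_1\le c_*$. For large $n$, with probability at least $c_*$, every set of at most $c_*n$ observations is avoided by a system of pockets with profit at least $c_*n(1+\Lambda)$.*

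PROOF.- We first take $f$ uniform on the unit cube and compute the profit with respect to the constant 1.

*Parameters.* Given $\rho>0$, put

$$\rho_0:=\rho\wedge1,\quad\varepsilon:=\frac{\rho_0}{24},\quad B:=\Big(2\log\frac{2d}\varepsilon\Big)^{d/2},\quad s:=\Big\lceil\frac{8Bm}{\rho_0}\Big\rceil,\quad a:=se^{-\rho}.$$

Every rectangular box $A$ carries a normal density $g_A$ with $\int_Ag_A\ge1-\varepsilon$ and $|A|\sup g_A\le B$. We choose $\rho$ as follows.

- If $d=1$, take $\rho=1$.
- If $d\ge2$ and $\Lambda_\infty<\infty$, take a constant $\rho<1$ so small that eventually $s\rho^2\le(\log n)/20$. This is possible because $B\rho\to0$ as $\rho\to0$.
- If $\Lambda_\infty=\infty$, define $s$ with $\rho_0=1$ and take $\rho=(\log n)/(20s)$, which tends to infinity.

In all cases $\varepsilon$ and $B$ are constant, $s/m$ is bounded, and $\rho/(1+\Lambda)$ is bounded away from zero.

Call a box of volume $a/n$ *rich* if it contains exactly $s$ observations. Let $p$ be the probability of this event. Then $p':=ps/a$ is the probability that a $\mathrm{Bin}(n-1,a/n)$ variable equals $s-1$. By Stirling's formula,

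$$p'\ge p\ge\frac{1-o(1)}{e\sqrt s}\exp\big(-s(\rho-1+e^{-\rho})\big).$$

For $d=1$ this is bounded away from zero. For $d\ge2$ it eventually exceeds $n^{-1/10}$, because $\rho-1+e^{-\rho}\le\min(\rho,\rho^2)$.

*The boxes.* Let $b:=1$ if $d=1$ and $b:=\lceil\varepsilon/(2p')\rceil$ otherwise. Slice the concentric cube of side $1/2$, perpendicularly to its first axis, into $\lfloor2^{-d}n/a\rfloor$ boxes of volume $a/n$ and a remainder. For $d\ge2$, rotate this family about the center, in the first two coordinates, through the angles $\pi l/b$, $0\le l<b$. All the boxes lie in the unit cube, and boxes with different directions satisfy $|A\cap A'|/|A|=O(ab/n)$.

An observation in a rich box is *private* if it lies in no other rich box. Condition on $A$ being rich, on the indices of its observations, and on the position $x$ of one of them. A box $A'\ni x$ with another direction can be rich in only two ways:

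- It contains a second observation of $A$. This has probability $O(sab/n)$.
- Exactly $s-1$ of the other $n-s$ observations fall in $A'\setminus A$. Each does so with probability $(a/n)(1+O(ab/n))$, so this has probability $(1+o(1))p'$.

Since $(b-1)p'\le\varepsilon/2$ and $sab^2/n\to0$, the observation at $x$ is private with probability at least $1-\varepsilon$.

Given that $A$ is rich, the variable

$$T_A:=\frac{|A|}s\sum_{X_i\in A\text{ private}}g_A(X_i)\in[0,B]$$

therefore has mean at least $1-2\varepsilon$. So $T_A\ge1-3\varepsilon$ with conditional probability at least $\varepsilon/B$, and in that case we call $A$ *useful*.

The expected number of useful boxes is at least $b\lfloor2^{-d}n/a\rfloor p\,\varepsilon/B\ge c'n/s$, for a constant $c'>0$. Each has at least $s/(2B)$ private observations, so there are never more than $2Bn/s$ of them. Hence, with probability at least $c'/(4B)$, there are at least $c'n/(2s)$ useful boxes.

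*The pockets.* On this event, delete any set of at most $c'\varepsilon n/(4B)$ observations. At least $c'n/(4s)$ useful boxes lose no more than $\varepsilon s/B$ private observations. For these boxes, the value $T_A'$ computed without the deleted observations is at least $1-4\varepsilon$. On their remaining private observations put

$$v_i^A:=\frac{m|A|g_A(X_i)}{sT'_A}\le\frac{\rho_0}6.$$

Then $|v^A|=m$, and this pocket has profit at least $m(\rho+\log T'_A-\rho_0/6)\ge m\rho/2$. This proves the uniform case, with a constant $c$ that depends only on $d$ and $\Lambda_\infty$.

*A general density.* Let $\xi>0$ be small compared with $c$. By Lebesgue's differentiation theorem, there are a cube $Q$ and $z>0$ with $\int_Q|f-z|\le\xi^2\beta$, where $\beta:=z|Q|$. Put $n':=\lfloor\beta n\rfloor$.

The functions $f$ and $z1_Q$ share the part $(f\wedge z)1_Q$, whose mass is at least $(1-\xi^2)\beta$. Using the same draws from this part, we couple the sample with $n'$ independent uniform points of $Q$. With probability tending to one, all but $2\xi^2n'$ of these points are observations. If $\|g-f\|_1\le\xi^2\beta$, then with probability tending to one all but $3\xi n'$ of them also satisfy $g\le(1+\xi)z$.

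Apply the uniform case to the $n'$ points, adding both exceptional sets to the set to be avoided. Note that $\kappa_{n'}/\kappa_n\to1$. Passing to the original scale and to $g$ lowers the profit by at most $2\xi n'$. The lemma follows. •

PROOF OF THEOREM 4.1(b).- Suppose that $\hat f_n=f_W$ converges to $f$ in $L^1$ in probability. Take $\delta\le1/24$ with $50\delta\le c_*$. By (F3), whenever $e^{R^2/2-K}\le1/2$,

$$\tfrac12\sum_{h_j>K}\pi_j\le\omega(e^d/K)+\|\hat f_n-f\|_1,\qquad\tfrac12\sum_{c_j>K}\pi_j\le P(\|X\|>R)+\|\hat f_n-f\|_1.$$

So we can fix $K\ge1$ such that, with probability tending to one, $J_0:=\{j:h_j\le K,\ c_j\le K\}$ has total size at least $(1-\delta/2)n$. The bumps of $J_0$ have bounded means and covariance matrices, and determinants at least a constant times $n^{-2}$. Thus (F4) applies to them.

Put $y:=\sum_{J_0}q_j$. Fix $\eta\le\eta_0$ with $6d\eta K\le\delta$, and then a new $R$ with $P(\|X\|>R)<\eta^2/2$. Let $g$ be a finite normal mixture with $\|g-f\|_1\le\zeta\le c_*$, where $\zeta$ is chosen below. With probability tending to one, $\int(y-g)_+\le2\zeta$.

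Put $\Gamma:=1+\delta$ if $\Lambda_\infty<\infty$, and $\Gamma:=\Lambda^3$ otherwise. We claim that, with probability tending to one,

$$Z:=\{x:\|x\|\le R,\ y(x)>\Gamma g(x)\}\quad\text{contains at most }\eta^2n/2\text{ observations.} \tag{11}$$

*The case $\Lambda_\infty<\infty$.* We cover $Z$ by a set $U$ with $P(U)\le17\zeta/\delta$, taken from a nonrandom family of at most $e^{Cn}$ sets, where $C$ does not depend on $\zeta$. The probability that some such set contains $\eta^2n/2$ observations is at most $e^{Cn}2^n(17\zeta/\delta)^{\eta^2n/2}$. For small $\zeta$ this tends to zero, which gives (11).

If $d\ge2$, then (F4) gives $y'\ge y$ with $\int(y'-y)\le1/n$, in a family of $n^{O(n/m)}=e^{O(n)}$ functions. The set $U:=\{y'>(1+\delta)g\}$ has $\int_Ug\le3\zeta/\delta$, as required.

If $d=1$, the bumps of $y$ have standard deviations at least $\sigma:=1/(3Kn)$. Sums of log-convex functions are log-convex, so $\log y(x)+x^2/(2\sigma^2)$ is convex. Hence, for each $x$, the inequality $y(x+t)\ge y(x)e^{-t^2/(2\sigma^2)}$ holds for all $t\ge0$ or for all $t\le0$.

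Divide the line into cells of length $\sigma\sqrt\delta/4$, and let $U$ be the union of those meeting $Z$. Only $O(n)$ cells can occur. Since $g$ is continuous and positive, for large $n$ each cell of $U$ has a neighbor on which $y\ge(1+\delta/2)g$ and whose $g$-mass is at least half its own. Therefore $\int_Ug\le(8/\delta)\int(y-g)_+\le16\zeta/\delta$, as required.

*The case $\Lambda_\infty=\infty$.* Choose $M$ with $P(f>M)<\eta^2/4$. The relevant bumps $q'$ of the net have $q'\le2K$ and $\int q'\le3m/n$. By Bernstein's inequality and a union bound, with probability tending to one they all satisfy

$$\sum_{f(X_i)\le M}q'(X_i)\le C(m+\log n).$$

Summing over the clusters gives $\sum_{f(X_i)\le M}y(X_i)\le Cn(1+\Lambda)$. Since $y>\Lambda^2$ on $Z$ for large $n$, (11) follows.

*Conclusion.* Let $I:=\{i:\|X_i\|\le R,\ X_i\notin Z\}$, and let $J$ consist of the clusters of $J_0$ with at most a fraction $\eta$ of their weight outside $I$. By (11) and Lemma 6.3, with probability at least $c_*-o(1)$ the hypotheses of Lemma 6.2 hold with $\Pi=c_*n(1+\Lambda)$.

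By the log-sum inequality, the left side of (6) is at most $\sum_I\bar\nu_i\log(\Gamma/\bar\nu_i)\le n(\log\Gamma+\delta)$. Therefore

$$\log\Gamma+42\delta\ge c_*(1+\Lambda),$$

which is false for large $n$ in both cases. •

PROOF OF THEOREM 4.1(c).- Along a subsequence, the number of components is bounded. By (F5), an $L^1$ limit of such mixtures coincides a.e. with a continuous function. The uniform density on a cube is therefore at positive distance from them. •

### 6.5. Proof of Theorem 4.2 and Corollary 4.3

With probability tending to one, $\|X_i\|\le n$ for all $i\le n$.

Suppose that an ellipsoid $\mathcal E$ contains $d+2$ observations, and choose the $d+1$ of them that span the largest simplex. The remaining one has barycentric coordinates in $[-1,1]$. It thus lies in a parallelepiped determined by the others, of volume at most $2^dd!\,|\mathcal E|$. Since $f$ is bounded, a union bound shows that, with probability tending to one, all such ellipsoids have volume at least $n^{-d-3}$.

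By (F3) and $m\to\infty$, this applies to every $\mathcal E_j$ of every admissible $W$. So (F4) gives a nonrandom family of at most $n^{Cn/m}$ functions $q$, with $\int q\le1+1/n$, such that each $f_W$ is dominated by one of them.

We now argue as in Barron and Cover [1], applying Markov's inequality to $\prod_i\sqrt{q(X_i)/f(X_i)}$. Since $2\int\sqrt{qf}\le2+1/n-H^2(q,f)$, with probability at least $1-1/n$ all members of the family satisfy

$$\sum_i\log\frac{q(X_i)}{f(X_i)}\le-nH^2(q,f)+C'\frac nm\log n.$$

For $q\ge f_W$ we have $\Phi(W)\le\sum_i\log q(X_i)$ and $H^2(f_W,q)\le1/n$. Theorem 4.2 follows from (8) and

$$H^2(f_\theta,f)\le3\big(H^2(f_\theta,f_W)+H^2(f_W,q)+H^2(q,f)\big).$$

For Corollary 4.3(a), note that any fixed finite normal mixture $g$ satisfies (2) eventually, because $m=o(n)$. Hence $H^2(\tilde f_n,f)\le3\,\mathrm{KL}(f,g)+o_P(1)$.

Take $g=(1-\delta)g^{(l)}+\delta\gamma_0$, where the finite normal mixtures $g^{(l)}$ converge to $f$ a.e. Then $\log(f/g)$ is bounded above by the $P$-integrable function $\log(\sup f/(\delta\gamma_0))$. Fatou's lemma gives $\limsup_l\mathrm{KL}(f,g)\le-\log(1-\delta)$, which is arbitrarily small.

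For Corollary 4.3(b), the true parameter satisfies (2) with probability tending to one, by the law of large numbers. On that event, the first term of the bound in Theorem 4.2 is at most $3/n$ for both estimators. •
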